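# Nearly Optimal Truthful Cost Sharing for Bin Packing with Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *bin packing with rejection*, each of $n$ items is either packed into unit bins or rejected at a given cost, and the goal is to minimize the number of bins plus the rejection costs paid. When only its owner knows the rejection cost of an item, one needs a truthful mechanism whose payments cover the bins. Known mechanisms of this kind guarantee a factor $O(\log n)$. We show that the logarithm can be made additive. For public sizes, we give a deterministic truthful mechanism that runs in fully polynomial time and has total cost at most $(1+\epsilon)OPT+\ln n+O(\epsilon^{-3})$. Its payments always cover the bins, and they are at most $1+\epsilon$ times the optimal number of bins for the accepted items, plus $O(\epsilon^{-3})$. The term $\ln n$ is optimal, including its coefficient. If a deficit of $O(\epsilon^{-2})$ is allowed, the sizes may be private too and the additive term is $O(\epsilon^{-2})$. Both mechanisms extend to variable-sized bins. Finally, for unit bins and owners with private menus of sizes and values, we obtain cost recovery and total cost $(1+\epsilon)OPT+O(\epsilon^{-2}\log n)$, in polynomial time for fixed $\epsilon$.

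## 1 Introduction

Bin packing is NP-hard, but it has long been known that it can be solved almost optimally when many bins are needed [14, 16]. The same holds when items may be refused at a cost. All these algorithms take the costs as given. Yet when a carrier consolidates shipments, or a provider stores files, the loss caused by refusing an item is usually known only to its owner. The operator has to ask for it, must give the owners a reason to answer honestly, and must collect enough money to pay for the bins.

Formally, we have a list $L$ of $n\ge2$ items, where item $i$ has size $s_i\in(0,1]$ and rejection cost $r_i\ge0$. A solution accepts a set $A$ and packs it into $b$ unit bins. Its *total cost* is $b+r(L\setminus A)$, and $OPT$ is the least total cost. Here and below, $r(S)=\sum_{i\in S}r_i$, and likewise for other quantities. We write $bin(S)$ for the least number of bins that hold $S$.

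The problem is due to Dósa and He [10]. Epstein [12] found an asymptotic approximation scheme. Bein, Correa and Han [1] made it faster, extended it to variable-sized bins, and asked for an asymptotic fully polynomial scheme (AFPTAS). Epstein and Levin [13] gave one, and Rothvoß [20] obtained additive error $O(\log^2 OPT)$. None of these papers considers incentives.

A *mechanism* receives a bid for each $r_i$, chooses a solution, and charges payments $p_i\ge0$. The utility of owner $i$ is $r_i-p_i$ if the item is accepted and $-p_i$ otherwise. We call the mechanism *truthful* if an honest report maximizes an owner's utility and makes it nonnegative, whatever the others report. It is *cost-recovering* if $\sum_i p_i\ge b$ on every input. All mechanisms in this paper are deterministic. *Fully polynomial time* means time polynomial in the input length and $1/\epsilon$.

In cost sharing, the total cost is known as the *social cost* [21]. For subadditive costs, which include bin packing, there are truthful cost-recovering mechanisms with social cost $O(\log n)\cdot OPT$; see Bleischwitz, Monien and Schoppmann [2], Georgiou and Swamy [15], and Dobzinski and Ovadia [9]. To our knowledge, no better guarantee has been proved for bin packing, even with unlimited running time. Dobzinski, Mehta, Roughgarden and Sundararajan [7] proved that the ratio is $\Omega(\log n)$. However, their instances fit into a single bin, so they leave open whether the logarithm must be paid for every bin. Truthful approximation of knapsack problems has also been studied [4, 5], but there the bins are free and cost recovery does not arise.

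**Our contribution.** We show that the logarithm has to be paid only once. Our main result (Theorem 2) is a truthful mechanism for public sizes that runs in fully polynomial time and satisfies
$$b+r(L\setminus A)\le(1+\epsilon)OPT+\ln n+O(\epsilon^{-3}),$$
$$b\le\sum_i p_i\le(1+\epsilon)\,bin(A)+O(\epsilon^{-3}).$$
Every truthful cost-recovering mechanism loses an additive $\ln n-O(\log\log n)$ on some instance with $OPT\le1$ (Theorem 3).

On the way we obtain a truthful AFPTAS for private sizes and costs whose deficit is $O(\epsilon^{-2})$ (Theorem 1). Both mechanisms extend to variable-sized bins (Theorem 4). With additive term $O(\epsilon^{-3}\log^3n)$, the main result holds for covering problems with a public replacement order and an approximate separation oracle (Theorem 5). For unit bins and private menus of sizes and values, we give a cost-recovering scheme that is polynomial for fixed $\epsilon$, without a bound on overcharging (Theorem 6).

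The approach has three parts. i) We smooth the configuration linear program. Because dual prices are monotone in the size, the marginal costs of the smoothed program add up to almost the whole packing cost. ii) We offer every item its marginal cost as a price. Although the prices are computed separately, the accepted items form a nearly optimal solution. This rests on a quantitative form of the *small-packed* property of [1]: among items of equal rejection cost, the smaller ones should be packed. iii) The payments cover the bins once enough volume is accepted. A monotone test detects this case, and otherwise we fall back on equal sharing.

## 2 A truthful scheme for bin packing with rejection

We use a standard fact [19]. For public sizes, a mechanism is truthful exactly when an accepted item stays accepted if its bid rises, each accepted item pays the infimum of its winning bids (its *critical bid*), and rejected items pay nothing.

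The natural first attempt is the Vickrey–Clarke–Groves mechanism, which computes an optimal solution and charges marginal costs. Besides being NP-hard to run, it can collect nothing. Take $m$ items of size $0.6$ and $m$ items of size $0.4$, all with large rejection costs. They need $m$ bins, and removing one item saves no bin. A linear relaxation alone does not repair this, since its marginal costs here add up to $m/2$. We therefore modify the relaxation, starting from its dual.

**Definition 1.** A *price function* is a nondecreasing function $\pi:(0,1]\to[0,\infty)$ such that $\sum_k\pi(x_k)\le1$ whenever $\sum_kx_k\le1$. For a vector $y\ge0$ of item masses, let
$$LP(y)=\max_\pi\sum_iy_i\pi(s_i).$$

We abbreviate $\pi_i=\pi(s_i)$ and $s(y)=\sum_iy_is_i$, and we identify sets with their incidence vectors.

Call a vector $(\pi_1,\dots,\pi_n)\ge0$ *dual feasible* if every multiset of items that fits into a bin has total price at most 1. Such a vector is dominated by the price function $x\mapsto\max(\{0\}\cup\{\pi_i:s_i\le x\})$. Hence $LP(S)$ is the value of the usual configuration linear program. Moreover, the vectors arising from price functions form a polytope: they are the dual feasible vectors with $\pi_i\le\pi_j$ whenever $s_i\le s_j$.

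The identity is a price function, and every price function satisfies $\pi(x)\le1/\lfloor1/x\rfloor\le\min(1,2x)$. Thus
$$s(y)\le LP(y)\le2s(y),\qquad LP(S)\le bin(S).\tag{1}$$

We recall the following consequence of [16]. Section 3 proves a more general version.

**Lemma 1.** *In fully polynomial time, any list $S$ can be packed into at most $(1+\epsilon)LP(S)+O(\epsilon^{-2})$ bins.*

From now on $1/\epsilon\ge60$ is an integer, and
$$\lambda=1+9\epsilon,\qquad\eta=\epsilon/n^2.$$
We prove the theorems with factors $1+O(\epsilon)$. Dividing $\epsilon$ by a constant gives them as stated.

**The basic mechanism.**

1. Round every bid $r_i$ to a value $\bar r_i$.
2. For every item $i$, compute a price $\theta_i$ from the sizes and the other rounded bids. Accept $i$ and charge $\theta_i$ if $r_i\ge\theta_i$.
3. Pack the accepted items by Lemma 1.

### 2.1 Smoothing the packing cost

**Definition 2.** For a price function $\pi$, let $\tilde\pi(s)=\pi(s)-\epsilon\,\pi(s)^2/s$. The *smoothed cost* of $y$ is
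$$f(y)=\max_\pi\sum_iy_i\tilde\pi(s_i).$$

**Lemma 2.** *The function $f$ is convex, and $(1-2\epsilon)LP(y)\le f(y)\le LP(y)$. It is nondecreasing in every mass and every size. Increasing $y_i$ by at most 1 increases it by at most $2s_i$. Moving mass from an item to one that is no larger does not increase it.*

*Proof.* The function $f$ is a maximum of linear functions, and $(1-2\epsilon)\pi(s)\le\tilde\pi(s)\le\pi(s)\le2s$. The expression $x-\epsilon x^2/s$ is nondecreasing in $s$, and its slope in $x$ lies in $[0,1]$ for $0\le x\le2s$. Hence $\tilde\pi$ is nondecreasing. All the claims follow. $\square$

The next lemma is the reason for smoothing. Its first step is the leave-one-out argument for strongly convex objectives, familiar from learning theory [3]. That step alone gives nothing here, since every item has its own price variable. The additional point is that the price of an item cannot fall without dragging down the prices of slightly smaller items.

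**Lemma 3.** *Let $y\in[0,1]^n$, let $y^{-i}$ be $y$ with coordinate $i$ set to zero, and let $\Delta_i=f(y)-f(y^{-i})$. Then*
$$\sum_i\Delta_i\ge(1-6\epsilon)LP(y)-2\epsilon^{-2}.$$

*Proof.* Number the items by nonincreasing size. Let $\pi$ maximize $G(\pi)=\sum_jy_j\tilde\pi_j$. Fix $i$, let $\rho$ attain $f(y^{-i})$, and put $d_i=\max(0,\pi_i-\rho_i)$. The slope bound above gives $\tilde\pi_i-\tilde\rho_i\le d_i$. Since $f(y)\ge G(\rho)$,
$$\Delta_i\ge y_i\tilde\rho_i\ge y_i(\tilde\pi_i-d_i).\tag{2}$$

The function $G$ is a concave quadratic, maximized at $\pi$ over a convex set. This gives the first inequality below, and the optimality of $\rho$ gives the second:
$$\epsilon\sum_j\frac{y_j(\pi_j-\rho_j)^2}{s_j}\le G(\pi)-G(\rho)\le y_i(\tilde\pi_i-\tilde\rho_i)\le d_i.\tag{3}$$

Let $i^+$ be the first index with $y_i+\dots+y_{i^+}\ge\epsilon^{-2}$. If there is none, put $i^+=n+1$, where $\pi_{n+1}=0$. We claim that
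$$d_i\le2(\pi_i-\pi_{i^+})+4\epsilon s_i.$$
This is clear if $i^+=n+1$. Otherwise suppose that $d_i>2(\pi_i-\pi_{i^+})$. For $i\le j\le i^+$ we then have $\pi_j-\rho_j\ge\pi_{i^+}-\rho_i\ge d_i/2$ and $s_j\le s_i$. So (3) gives $\epsilon^{-1}d_i^2/(4s_i)\le d_i$, that is, $d_i\le4\epsilon s_i$. This proves the claim.

For each $j$, the items $i$ with $i\le j<i^+$ have total mass less than $\epsilon^{-2}$. Therefore
$$\sum_iy_i(\pi_i-\pi_{i^+})=\sum_j(\pi_j-\pi_{j+1})\sum_{i:\,i\le j<i^+}y_i\le\epsilon^{-2}\pi_1\le\epsilon^{-2}.$$
Summing (2) yields $\sum_i\Delta_i\ge f(y)-4\epsilon s(y)-2\epsilon^{-2}$. Now apply (1) and Lemma 2. $\square$

### 2.2 Pricing the items

**Rounding the bids.** The *levels* are the numbers $(1+\epsilon)^j/n$ for integers $j\ge0$. The *cap* $c_i$ is the least level that is at least $3s_i$. Thus $c_i\le\min(4,\,4s_i+1/n)$.

Let $\bar r_i$ be the largest level in the interval $[\epsilon s_i,\min(r_i,c_i)]$, or $0$ if there is none. Items with the same positive rounded bid form a *class*. Rank the items $1,\dots,n$ by nondecreasing size, breaking ties by index, and put
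$$u_i=\bar r_i-\eta\cdot rank(i).$$

**The marginal costs.** Define
$$W=\max_{y\in[0,1]^n}\Big(\sum_ju_jy_j-\lambda f(y)\Big),\qquad W_i^t=\max_{y\in[0,1]^n,\;y_i=t}\Big(\sum_{j\ne i}u_jy_j-\lambda f(y)\Big)$$
for $t\in\{0,1\}$. Let
$$P_i=W_i^0-W_i^1,\qquad Q_i=P_i+\eta\cdot rank(i).$$
Neither $P_i$ nor $Q_i$ depends on $r_i$. By Lemma 2, $0\le P_i\le2\lambda s_i$.

**Lemma 4.** *The values $W$, $W_i^0$ and $W_i^1$ can be computed within additive error $\delta$ in time polynomial in the input length, $1/\epsilon$ and $1/\delta$.*

*Proof.* The expression $\sum_jy_j(u_j-\lambda\tilde\pi_j)$ is linear in $y$ and convex in $\pi$. Writing $x^+=\max(x,0)$, the minimax theorem gives
$$W=\min_\pi\sum_j(u_j-\lambda\tilde\pi_j)^+,\qquad W_i^t=\min_\pi\Big(\sum_{j\ne i}(u_j-\lambda\tilde\pi_j)^+-\lambda t\tilde\pi_i\Big).\tag{4}$$
These objectives are nonincreasing in each $\pi_j\in[0,2s_j]$, so we may minimize over all dual feasible vectors.

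Replace $x-\epsilon x^2/s_j$ on $[0,2s_j]$ by its linear interpolation with $N$ equal pieces. This changes the objective by $O(n/N)$. The result is a linear program with polynomially many explicit constraints, together with the constraints of dual feasibility.

As in [16], run the ellipsoid method and separate the latter constraints with a fully polynomial knapsack scheme of accuracy $1/N$. For a given target value, the method either proves the target infeasible, or attains it at a vector $\pi$ for which $\pi/(1+1/N)$ is dual feasible. This scaling changes the objective by $O(n/N)$. Binary search on the target, with $N=\Theta(n/\delta)$, completes the proof. $\square$

**Private sizes.** In the model with private sizes, all sizes are multiples of $1/U$ for a public integer $U$, given in binary. An owner reports a size and a bid. An accepted item gets the room it reported, and room smaller than its true size is worthless. We need prices that are exactly monotone in the reported size, despite the errors in Lemma 4.

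**Lemma 5.** *Fix the reports of all owners except $i$. There is a nondecreasing function $q_i(s)$ of the size reported by $i$, computable in fully polynomial time without using $r_i$, such that $Q_i(s)<q_i(s)\le Q_i(s)+\eta$.*

*Proof.* We first show that $Q_i$ is nondecreasing. Suppose that $s$ grows and the rank of $i$ rises by $t$. Then $t$ other items gain $\eta$ each in $u_j$. The value $W_i^0$ does not decrease, because $f$ does not depend on $s$ when $y_i=0$. By Lemma 2, $W_i^1$ increases by at most $t\eta$. The rank term of $Q_i$ increases by $t\eta$, so $Q_i$ does not decrease.

Next we use a one-dimensional monotonicity filter (compare [22]). Arrange the $U$ sizes in a fixed balanced search tree, and walk from the root to $s$. At each node $x$, use Lemma 4 to compute an estimate in $(Q_i(x),Q_i(x)+\eta]$. Clamp it between the values already assigned to the nearest smaller and nearest larger ancestors, where these exist. The resulting function is nondecreasing. Since $Q_i$ is nondecreasing, clamping keeps every value in its interval. $\square$

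The price $\theta_i$ is the least level that is at least $\max(\epsilon s_i,q_i)$. Since
$$q_i\le2\lambda s_i+2\epsilon/n\le(2\lambda/3+2\epsilon)c_i\le c_i,$$
we have $\theta_i\le c_i$. Hence $i$ is accepted if and only if $\bar r_i\ge\theta_i$. In particular, every item with $r_i\ge c_i$ is accepted.

### 2.3 Analysis

Let $A$ be the set accepted by the basic mechanism, let $b$ be the number of bins used, and let $y^*$ attain $W$. We first show that the $n$ separate decisions nearly agree with $y^*$.

**Lemma 6.** *There is a set $D$ with $\bar r(D)=O(\epsilon^{-1})$ and $s(D)=O(\epsilon^{-2})$ such that $y^*$ equals the incidence vector of $A$ outside $D$.*

*Proof.* If $\bar r_i=0$, then $u_i<0$ and so $y_i^*=0$. Within a class, moving mass to an item of lower rank strictly improves the objective. In order of rank, each class therefore has some coordinates equal to 1, then at most one fractional coordinate, and then zeros.

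Let $D$ contain the last two items with positive mass from each class, or all of them if there are fewer. The levels of the classes are at most 4 and decrease geometrically, so $\bar r(D)=O(\epsilon^{-1})$. Also $s(D)\le\bar r(D)/\epsilon$.

We use the identity
$$\bar r_i-Q_i=u_i+W_i^1-W_i^0.$$
If $y_i^*=0$, then $W_i^0=W\ge u_i+W_i^1$. Thus $\bar r_i\le Q_i<\theta_i$, and $i$ is rejected.

Now let $y_i^*>0$ and $i\notin D$. Then $y_i^*=1$, and the next item $j$ in its class also has $y_j^*=1$. Let $y^0$ attain $W_i^0$. By concavity, the midpoint of $y^*$ and $y^0$ has objective value at least $(W+W_i^0)/2$. It has mass $1/2$ on $i$ and mass at least $1/2$ on $j$. Moving mass $1/2$ from $j$ to $i$ gains at least $\eta/2$. Hence $W\ge(W+W_i^0)/2+\eta/2$, that is, $W-W_i^0\ge\eta$.

Since $W=u_i+W_i^1$, we obtain $\bar r_i\ge Q_i+\eta\ge q_i$. As $\bar r_i$ is a level and is at least $\epsilon s_i$, item $i$ is accepted. $\square$

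**Lemma 7.** *There is a number $K=O(\epsilon^{-2})$, depending only on $\epsilon$, such that*

(a) $W\le\bar r(A)-LP(A)+K$;

(b) $b+\epsilon LP(A)-K\le\theta(A)\le(1+O(\epsilon))LP(A)+K$.

*Proof.* By Lemma 6, replacing $y^*$ by $A$ changes each of $LP(y^*)$ and $\sum_i\bar r_iy_i^*$ by $O(\epsilon^{-2})$. Part (a) follows because $\lambda f\ge LP$.

For $i\in A\setminus D$ we have $y_i^*=1$ and $W_i^1=W-u_i$. Deleting $i$ from $y^*$ shows that $W_i^0\ge W-u_i+\lambda\Delta_i$, where $\Delta_i$ is taken at $y^*$. Thus $\theta_i\ge P_i\ge\lambda\Delta_i$. The remaining $\Delta_i$ sum to at most $2s(D)$. Since $\lambda(1-6\epsilon)\ge1+2\epsilon$, Lemma 3 gives
$$\theta(A)\ge(1+2\epsilon)LP(A)-O(\epsilon^{-2}).$$
Together with Lemma 1, this is the lower bound in (b).

For the upper bound, let $\pi$ attain the minimum for $W$ in (4). The same $\pi$ shows that $W_i^0\le W-(u_i-\lambda\tilde\pi_i)$. Hence $P_i\le\lambda\pi_i$ for $i\in A\setminus D$, and these $P_i$ sum to at most $\lambda LP(A)$. For these items use
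$$\theta_i\le(1+\epsilon)(\epsilon s_i+P_i+2\epsilon/n)+1/n,$$
and for the items of $A\cap D$ use $\theta_i\le\bar r_i$. With (1), this proves the upper bound. $\square$

We next relate $W$ to the optimum. For every set $S$,
$$W\ge\bar r(S)-\lambda LP(S)-1.\tag{5}$$
Put $e_i=r_i$ if $\bar r_i=0$, and $e_i=0$ otherwise. The rounding gives $e_i\le2\epsilon s_i+1/n$ and $\bar r_i+e_i\le r_i$. It also gives
$$r_i\le(1+\epsilon)(\bar r_i+e_i)\quad\text{whenever }r_i<c_i.\tag{6}$$
Let $S^*$ be the set accepted by an optimal solution. Applying (5) and (1) to $S^*$, we get
$$\bar r(L)+e(L)\le\bar r(S^*)+e(S^*)+r(L\setminus S^*)\le W+(1+11\epsilon)OPT+2.\tag{7}$$

**Theorem 1.** *For private sizes and rejection costs, there is a truthful mechanism that runs in fully polynomial time and has total cost at most $(1+\epsilon)OPT+O(\epsilon^{-2})$. Its payments satisfy*
$$b-O(\epsilon^{-2})\le\sum_ip_i\le(1+\epsilon)\,bin(A)+O(\epsilon^{-2}).$$

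*Proof.* In the basic mechanism, the other reports determine a nondecreasing price $\theta_i(s)$ for room $s$. The best choice for owner $i$ is to buy room $s_i$ if $r_i\ge\theta_i(s_i)$, and nothing otherwise. An honest report does exactly this. Lemmas 1 and 5 give the running time, and Lemma 7(b) bounds the payments.

Every rejected item has $r_i<c_i$. By Lemma 1, (6) and Lemma 7(a), the total cost is at most
$$(1+\epsilon)\big(LP(A)+\bar r(L\setminus A)+e(L)\big)+O(\epsilon^{-2})\le(1+\epsilon)\big(\bar r(L)+e(L)-W\big)+O(\epsilon^{-2}).$$
Now apply (7). $\square$

### 2.4 Removing the deficit

In this subsection the sizes are public. By Lemma 7, the basic mechanism has no deficit when $W$ is large. We need a test for this that is exactly monotone in the bids.

From the rounded bids, compute $\widehat W$ with $|\widehat W-W|\le\eta/2$, and put
$$\Gamma=\widehat W+\bar r(L)/n,\qquad M=5K/\epsilon+6.$$
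When a rounded bid rises, it rises by at least $\epsilon/n$. Then $\bar r(L)/n$ gains at least $\eta$, while $\widehat W$ loses at most $\eta$ because $W$ does not decrease. So $\Gamma$ is nondecreasing in every bid. Moreover, $W-1\le\Gamma\le W+5$.

Call a nonempty set $S$ *self-supporting* if $r_i\ge c_i+1/|S|$ for all $i\in S$. A union of self-supporting sets is self-supporting, and the largest one is found by sorting the values $r_i-c_i$. Choosing it is the equal-sharing rule of Moulin and Shenker [18].

**The cost-recovering mechanism.**

1. If $\Gamma\ge M$, accept and pack as the basic mechanism does.
2. If $\Gamma<M$, accept the largest self-supporting set, if there is one, and pack it by Next Fit.
3. Charge every accepted item its critical bid.

We can now prove the main result.

**Theorem 2.** *For public sizes, there is a truthful mechanism that runs in fully polynomial time and has total cost at most $(1+\epsilon)OPT+\ln n+O(\epsilon^{-3})$. Its payments satisfy*
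$$b\le\sum_ip_i\le(1+\epsilon)\,bin(A)+O(\epsilon^{-3}).$$

*Proof.* Suppose that an accepted item $i$ raises its bid. If $\Gamma\ge M$, this remains true and $\theta_i$ does not change. If $\Gamma<M$, then $\bar r_i=c_i$ already, so $\Gamma$ does not change and the accepted set remains self-supporting. In both cases $i$ stays accepted, and the mechanism is truthful. We bound the cost and the payments in each case.

(i) $\Gamma\ge M$. The total cost is bounded as in Theorem 1. Let $i\in A$. Every bid of at least $c_i$ by $i$ leads to step 1, and step 2 accepts no smaller bid. So the winning bids of $i$ are those that are at least $\theta_i$ and give $\Gamma\ge M$. Its critical bid is therefore a level in $[\theta_i,\bar r_i]$, and we find it by trying all these levels.

By Lemma 7(a) and the bound on the caps,
$$M-5\le W\le\bar r(A)+K\le4s(A)+1+K\le4LP(A)+1+K.$$
Thus $\epsilon LP(A)\ge K$, and Lemma 7(b) gives $\sum_ip_i\ge\theta(A)\ge b$.

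A single bid changes $W$ by at most 4. If $W\ge M+5$, no owner can bring $\Gamma$ below $M$. Then $p_i=\theta_i$ for all $i\in A$, and Lemma 7(b) gives the upper bound. If $W<M+5$, then (5) gives
$$\sum_ip_i\le\bar r(A)\le\lambda LP(A)+M+6,$$
which suffices because $M=O(\epsilon^{-3})$.

(ii) $\Gamma<M$. Suppose first that $A$ is nonempty. Lowering a bid keeps us in step 2 and creates no new self-supporting set. So the critical bid of $i\in A$ is $c_i+1/|A|$. The payments total $c(A)+1$, while Next Fit uses at most $2s(A)+1\le c(A)+1$ bins. If $A$ is empty, there are no bins and no payments.

Let $C=\{i:r_i\ge c_i\}$, so that $A\subseteq C$. We have $\bar r(C)=c(C)$ and $LP(C)\le2c(C)/3$. By (5),
$$M+1>W\ge(1-2\lambda/3)\,c(C)-1\ge c(C)/5-1.$$
Hence $c(C)$, the number of bins and the total payment are all $O(\epsilon^{-3})$.

Order $C\setminus A$ by nonincreasing $r_i-c_i$. The $k$-th item has $r_i-c_i<1/k$, since otherwise the first $k$ items would be self-supporting. Thus $r(C\setminus A)\le c(C)+H_n$, where $H_n=\sum_{k\le n}1/k\le\ln n+1$. Finally, (6), (7) and $W<M+1$ give
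$$r(L\setminus C)\le(1+O(\epsilon))OPT+O(\epsilon^{-3}).$$
Adding these bounds proves the theorem. $\square$

To show that $\ln n$ is the right term, we use the equal-revenue argument of [7]. Truncating the distribution at a small value gives the sharp coefficient.

**Theorem 3.** *For all sufficiently large $n$, every truthful cost-recovering mechanism has an instance with $OPT\le1$ on which its total cost is at least $\ln n-4\ln\ln n-3$.*

*Proof.* Give all items size $1/n$. Put $\gamma=1/\ln n$, $\delta=\gamma^4$ and $a=(1-\gamma)/n$. Draw the $r_i$ independently from $[a,\delta]$, with $\Pr[r_i\ge x]=a/x$ on this interval.

Fix the bids other than $r_i$. Owner $i$ then faces a fixed price. Its expected payment is at most $a=\delta\Pr[r_i=\delta]$, and it is zero unless the bid $\delta$ wins. Let $Z=\delta\,|\{i:r_i=\delta\}|$, and let $F$ be the event that some item is accepted. The expected total payment is then at most $\mathbb E[Z\mathbf 1_F]$. Since $\mathbb EZ=1-\gamma$ and $\mathrm{Var}\,Z\le\delta$, cost recovery gives
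$$\Pr[F]\le\mathbb E[Z\mathbf 1_F]\le(1-\gamma)\Pr[F]+\sqrt\delta.$$
Thus $\Pr[F]\le\gamma$.

The sum $r(L)$ has mean at least $(1-\gamma)\ln(\delta n)\ge\ln n-4\ln\ln n-1$ and variance at most $2\delta$. By Chebyshev's inequality, with positive probability it is within 2 of its mean and no item is accepted. $\square$

## 3 A truthful scheme for variable-sized bin packing with rejection

Now there is a public finite set $B$ of bin sizes with $\max B=1$, and a bin costs its size. The quantities $b$ and $bin(S)$ denote total bin costs. A price function must satisfy $\sum_k\pi(x_k)\le a$ whenever $\sum_kx_k\le a$ and $a\in B$.

The proofs of Theorems 1 and 2 use the bins in only four ways.

- They use (1) and $\pi(x)\le\min(1,2x)$. These still hold, because the identity is a price function and $1\in B$.
- They use approximate separation, which now takes one knapsack computation per bin size.
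- They use Next Fit, which we run with unit bins.
- They use Lemma 1, which we replace by the following lemma. Its proof follows the grouping method of [14, 16].

**Lemma 8.** *With variable-sized bins, any list $S$ can be packed at cost at most $(1+\epsilon)LP(S)+O(\epsilon^{-2})$ in fully polynomial time.*

*Proof.* Consider first any list of $N$ items, numbered by nonincreasing size. Mark the positions $\lceil(1+\epsilon)^t\rceil$ for integers $t\ge0$. Replace each item by a copy of the last marked item at or before it. For every $x$, the number of items of size at least $x$ grows by a factor of at most $1+\epsilon$. Since price functions are monotone, the same holds for $LP$. Only $d=O(\epsilon^{-1}\log(N+2))$ distinct items remain. The ellipsoid method with approximate separation [16] gives a $(1+\epsilon)$-approximate fractional packing, which we reduce to at most $d$ configurations. Rounding their multiplicities up costs at most $d$.

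Apply this to the items of $S$ larger than $\epsilon^2$. Their number is at most $\epsilon^{-2}LP(S)$, so $d\le\epsilon LP(S)+O(\epsilon^{-2})$. Next, empty all bins of size at most $\epsilon$ and repack their contents into unit bins by Next Fit. This multiplies the cost by at most $1/(1-\epsilon)$ and adds at most 1.

Finally, insert the remaining items by First Fit, opening unit bins when necessary. If a bin is opened, then all bins but one are at least a $1-\epsilon$ fraction full, and the cost is at most $s(S)/(1-\epsilon)+1$. In both cases, rescaling $\epsilon$ gives the bound. $\square$

**Theorem 4.** *Theorems 1 and 2 hold for variable-sized bin packing with rejection.* $\square$

Up to logarithmic factors in the additive term, numerical sizes are unnecessary and an order suffices. The following is a multiset version of set covering with ordered replacement [11].

**Definition 3.** An *ordered system* consists of $n$ totally ordered items and a family of *configurations*. These are nonempty multisets of at most $n$ items, each with a cost in $(0,1]$. Every single item is a configuration. Deleting an element, or replacing it by a smaller item, gives the empty set or a configuration of no greater cost. Packing a set means covering it by configurations.

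The system is *tractable* if membership and costs can be evaluated in polynomial time and there is the following oracle. Given $x\in\mathbb Q_{\ge0}^n$ and $\delta>0$, it finds a configuration whose $x$-weight exceeds its cost, or certifies that there is none for $x/(1+\delta)$. It runs in time polynomial in the input length and $1/\delta$.

For example, bin types with arbitrary costs in $(0,1]$ and with limits on the number of items form a tractable system, provided every item fits somewhere. The oracle is the knapsack dynamic program with rounded profits.

**Theorem 5.** *For every public tractable ordered system, Theorem 2 holds with both additive terms replaced by $O(\epsilon^{-3}\log^3n)$.*

*Proof.* Let $s_i$ be the minimum of $\mathrm{cost}/k$ over configurations consisting of $k$ copies of $i$. Rank the items by the given order. In place of price functions, use the dual feasible vectors that are monotone in this order. By replacement, $s$ is monotone, and every dual feasible vector is dominated by a monotone one. Also $\pi_i\le s_i\le1$.

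The $k$-th largest element $i$ of a configuration has $s_i$ at most $1/k$ times the cost of that configuration. Hence $s/\kappa$ is dual feasible for $\kappa=H_n$. Choose $\epsilon\le1/(60\kappa)$. Section 2 then applies with three changes.

- The first paragraph of the proof of Lemma 8, with the given order in place of sizes, yields Lemma 1. Indeed, $\epsilon^{-1}\log n=O(\epsilon^{-2})$.
- The inequality $s(y)\le LP(y)$ becomes $s(y)\le\kappa LP(y)$. Lemma 3 then has factor $1-6\kappa\epsilon$, and we take $\lambda=1+9\kappa\epsilon$. The upper bounds in Lemma 7(b) and (7) have factors $1+O(\kappa\epsilon)$. The lower bound in Lemma 7(b) becomes $b+\kappa\epsilon LP(A)-K$. This matches case (i) of Theorem 2, which now gives $\kappa\epsilon LP(A)\ge K$.
- In place of Next Fit we use the same grouping with constant accuracy. It packs $S$ at cost at most $2s(S)+\beta$, where $\beta=O(\log n)$. Self-supporting sets share $\beta$ instead of 1, so the loss $H_n$ in case (ii) becomes $\beta H_n$.

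We obtain factors $1+O(\kappa\epsilon)$ and additive terms $O(\epsilon^{-3})$. Dividing $\epsilon$ by $\Theta(\kappa)$ proves the theorem. $\square$

## 4 A truthful scheme for items with several possible sizes

We return to unit bins and let each owner have a private finite menu of sizes and values. This is a strategic version of bin packing with controllable item sizes, studied by Correa and Epstein [6]. The value $v_i(x)$ of room $x$ is the largest value on the menu whose size is at most $x$, or zero if there is none. A solution gives room $x_i\ge0$ to owner $i$, whose utility is $v_i(x_i)-p_i$. The total cost is $b+\sum_i(v_i(1)-v_i(x_i))$. Menus with one entry give bin packing with rejection with private sizes.

We optimize exactly over a fixed range of outcomes, as Dobzinski and Nisan do for multi-unit auctions [8]. Following Dobzinski and Ovadia [9], we replace the true cost by a function whose marginal values cover it. The harmonic term below is their potential for a single public good. Lemma 3 supplies such a function that is both computable and close to the true cost.

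**The range.** An outcome $o$ specifies $m=\epsilon^{-3}$ slot sizes $\sigma_1,\dots,\sigma_m\in[\epsilon^2,1]$. Each owner gets nothing, a slot of one of these sizes, or a *loose room* $j\epsilon^2/n$ with $j\in\{1,\dots,n\}$.

Regard a slot as an item of mass 1, and a loose room $z$ as an item of size $\epsilon$ and mass $z/\epsilon$. This defines $f(o)$ and $LP(o)$. If $k$ owners are served, let
$$\Phi(o)=\lambda f(o)+K'H_k,$$
where $H_0=0$ and $K'=O(\epsilon^{-2})$ is fixed below.

**The mechanism.** Choose $o^*$ maximizing $\sum_iv_i(o)-\Phi(o)$, and charge
$$p_i=\max_o\Big(\sum_{j\ne i}v_j(o)-\Phi(o)\Big)-\Big(\sum_{j\ne i}v_j(o^*)-\Phi(o^*)\Big).$$
Put the loose rooms into containers of size $\epsilon$ by Next Fit. Pack the containers and slots by Lemma 1.

**Theorem 6.** *For unit bins and private menus, there is a truthful cost-recovering mechanism with total cost at most $(1+\epsilon)OPT+O(\epsilon^{-2}\log n)$. It runs in polynomial time for every fixed $\epsilon$.*

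*Proof.* The range and $\Phi$ do not depend on the reports. Up to a term independent of its report, an owner's utility is the objective evaluated with its true values. So honesty is optimal, and $0\le p_i\le v_i(o^*)$.

To optimize exactly, lower each $\sigma_t$ to the largest reported size in $[\epsilon^2,\sigma_t]$, or to $\epsilon^2$ if there is none. This preserves all values and, by Lemma 2, does not increase $\Phi$. Hence polynomially many vectors $\sigma$ suffice.

Given $\sigma$, the value of $\Phi$ depends only on the number of slots of each type, the total loose room, and the number of owners served. These data have polynomially many possible values, and dynamic programming over the owners finds the best assignment for each. The value $f(o)$ is the optimum of a concave quadratic program whose numbers of variables and constraints are bounded in terms of $\epsilon$. It can be computed exactly in polynomial time [17].

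Suppose that $o^*$ serves $k\ge1$ owners; otherwise no bin is used. All containers but one are at least a $1-\epsilon$ fraction full. Since $\lambda(1-6\epsilon)\ge(1+\epsilon)/(1-\epsilon)$, Lemmas 1 and 3 give, for a suitable $K'$,
$$b\le\lambda(1-6\epsilon)LP(o^*)+O(\epsilon^{-2})\le\lambda\sum_i\Delta_i+K'.$$
Removing a served owner from $o^*$ gives another outcome, so this owner pays at least $\lambda\Delta_i+K'/k$. The payments therefore cover $b$. By Lemma 2, the first inequality also gives $b\le\Phi(o^*)$.

Now take an optimal solution with $b^*$ bins. Round its rooms of size at most $\epsilon^2$ up to loose rooms, which adds total size at most $\epsilon^2$. There are $N\le\epsilon^{-2}b^*$ larger rooms. Sort them into at most $m$ consecutive groups of at most $\lceil\epsilon^3N\rceil$ rooms, and round each group up to its largest size. This defines an outcome $o$ in which no owner has less value.

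Fix a price function $\pi$. Rounding the large rooms raises their total price by at most $\lceil\epsilon^3N\rceil\le\epsilon b^*+1$. In an optimal bin, small rooms of total size $z$ could be replaced by $\lfloor z/\epsilon\rfloor$ items of size $\epsilon$. So the price of its large rooms plus $(z/\epsilon)\pi(\epsilon)$ is at most $1+2\epsilon$. Therefore $LP(o)\le(1+3\epsilon)b^*+2$.

By the choice of $o^*$, the total cost of the mechanism is at most
$$\Phi(o^*)+\sum_i\big(v_i(1)-v_i(o^*)\big)\le\Phi(o)+\sum_i\big(v_i(1)-v_i(o)\big)\le(1+O(\epsilon))OPT+2\lambda+K'H_n.\qquad\square$$

## 5 Concluding remarks

For bin packing with public sizes, truthfulness and cost recovery together cost only a factor $1+\epsilon$ and an additive $\ln n+O(\epsilon^{-3})$. With private sizes, we obtain either fully polynomial time with a bounded deficit, or exact cost recovery in polynomial time for fixed $\epsilon$. We do not know whether fully polynomial time and exact cost recovery can be had together in that model. We also leave open whether the loss $\epsilon\,OPT$ can be replaced by a polylogarithmic term, and whether similar guarantees are possible when owners may collude.
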